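# A Sharp Lower Bound for the Online EM Algorithm in a Weakly Separated Two-State Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations with a noisily observed Markov chain, the online EM algorithm of Cappé (2011) approaches the accuracy of maximum likelihood on long records. We determine how long the record must be for a symmetric two-state chain with means $\pm\delta$ in Gaussian noise of known unit variance, as $\delta\to0$. Maximum likelihood estimates the transition probability from $\delta^{-4}$ observations, up to logarithmic factors. Online EM makes no progress before $n$ is of order $\delta^{-6}$. From there until $\delta^{-8}$, up to logarithmic factors, its smallest possible error is an explicit constant divided by $n\delta^6$, far above the error of maximum likelihood. The lower bound allows any averaging of the iterates, and step-sizes that depend on the true parameter and on past data. It assumes that the initial guess of the chain's correlation is nonnegative and below the truth, that the inverse step-size grows by between zero and one per observation, and that updates begin once the step-size is below a negative power of $\log(1/\delta)$. In this setting, the step-sizes $t^{-\alpha}$ require the fewest observations for consistency when $\alpha=1/3$, outside the Robbins-Monro range.

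**Keywords** Hidden Markov Models, Online EM, Lower Bounds, Sample Complexity, Stochastic Approximation, Polyak-Ruppert Averaging

## 1 Introduction

Hidden Markov models (HMMs) are often fitted to long and noisy records, for which it is attractive to read each observation only once. The online EM algorithm of Cappé (2011), which extends work of Mongillo and Denève (2008) and Cappé and Moulines (2009), does so by combining recursive smoothing with a running average of the complete-data sufficient statistics. Cappé's experiments concern a two-state chain in Gaussian noise. They suggest that, with step-sizes $t^{-0.6}$ and Polyak-Ruppert averaging, the algorithm is eventually as accurate as maximum likelihood. The least clear case is the transition probability, whose estimate shows a slowly disappearing negative bias. The results are also sensitive to the step-sizes, and a hand-tuned schedule brings little improvement.

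This paper asks how much could be gained by the best tuning. We answer for the symmetric version of that example, with known variance and a small separation $\delta$. The answer holds under the conditions on the initial guess and the step-sizes listed in Assumption 1. Write $N=\delta^{-4}$ for the sample size that suffices, up to logarithms, for maximum likelihood. With the best step-sizes, online EM needs order $N^{3/2}$ observations to become consistent. It needs $N^2$, up to logarithms, to reach the rate $\sqrt{N/n}$. Between these sizes we find its optimal error, including the constant.

Small step-sizes fail because EM itself is slow in this model. The main point is that larger ones fail too, because fluctuations of the estimated means either halt the transition estimate or drive it away from the truth.

Section 2 describes the model and the algorithm. Section 3 discusses earlier works and explains the mechanism. The bounds are stated in Section 4 and applied to the usual step-sizes in Section 5. Their proofs are in the appendix.

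## 2 Online EM Algorithm for a Symmetric Two-State HMM

### 2.1 Model and Notations

Let $(X_t)$ be a stationary Markov chain on $\{-1,1\}$ with uniform marginals and transition matrix $q_\theta$, and let

$$q_\theta(x',x)=\frac{1+\lambda x'x}{2},\qquad Y_t=\mu X_t+V_t,$$

where the $V_t$ are independent standard Gaussian variables, independent of the chain. Both coordinates of $\theta=(\mu,\lambda)$ are unknown. The probability of remaining in a state is $(1+\lambda)/2$. We write $g_\theta(x,\cdot)$ for the density of $N(\mu x,1)$. The complete-data sufficient statistic is $s(x',x,y)=(xy,x'x)$, and the M-step is the identity map.

The data are generated under $\theta_\star=(\delta,\lambda_\star)$. All limits are taken as $\delta\to0$, and we put $L=\log(1/\delta)$.

### 2.2 Online EM Algorithm

For this model, Algorithm 1 of Cappé (2011) reads as follows.

**Algorithm 1.** Select $\theta_0$, step-sizes $(\gamma_t)$ and an integer $n_{\min}\ge1$. Set $\phi_0(x)\propto g_{\theta_0}(x,Y_0)$ and $\rho_0(x)=0$. For $t\geq0$, compute

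$$\phi_{t+1}(x)\propto\sum_{x'}\phi_t(x')q_{\theta_t}(x',x)\,g_{\theta_t}(x,Y_{t+1}),$$

$$\rho_{t+1}(x)=\sum_{x'}\big\{\gamma_{t+1}s(x',x,Y_{t+1})+(1-\gamma_{t+1})\rho_t(x')\big\}\frac{\phi_t(x')q_{\theta_t}(x',x)}{\sum_{x''}\phi_t(x'')q_{\theta_t}(x'',x)},$$

and $S_{t+1}=\sum_x\phi_{t+1}(x)\rho_{t+1}(x)$. Set $\theta_{t+1}=S_{t+1}$ if $t\geq n_{\min}$, and $\theta_{t+1}=\theta_0$ otherwise.

We write $\theta_t=(\mu_t,\lambda_t)$. The step-sizes, $n_{\min}$ and the sample size $n$ may depend on $\theta_\star$. Below, $A>2$ is a sufficiently large numerical constant.

**Assumption 1.**

**(i) Parameters.** The values $\mu_0>0$ and $0\le\lambda_0<\lambda_\star<1$ are fixed, and $n\le\delta^{-D}$ for some fixed $D$.

**(ii) Step-sizes.** $\gamma_1=1$ and $0\le1/\gamma_{t+1}-1/\gamma_t\le1$. The step-sizes up to index $n_{\min}+1$ are deterministic. After that, $\gamma_{t+1}$ may be any measurable function of $Y_{0:t}$ obeying these constraints.

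**(iii) First update.** $\gamma_{n_{\min}}\le L^{-A}$.

The inequalities in (ii) say that the step-sizes do not increase and that a recent observation never weighs less than an older one. They hold for $t^{-\alpha}$ with $0<\alpha\le1$, and for $\max(1/t,\gamma)$ with $\gamma\in(0,1)$ constant. For $t^{-\alpha}$, condition (iii) delays the first update by a power of $L$.

### 2.3 Reduced Form of the Recursion

Put $m_t=\sum_xx\phi_t(x)$, $S_0=0$ and $\gamma_0=1$. Every function on $\{-1,1\}$ is affine, so we may define $Z_t$ and $U_t$ by

$$\rho_t(x)=S_t+\gamma_t(x-m_t)\,(Z_t,U_t).$$

When describing one step, we drop the index $t$, mark time $t+1$ by a prime, and write $\gamma=\gamma_{t+1}$ and $Y=Y_{t+1}$.

**Proposition 1.** *Let $\kappa=\gamma_t(1/\gamma_{t+1}-1)$ and $\sigma=\lambda(1-m^2)/(1-\lambda^2m^2)$. Then*

$$m'=\tanh\big(\operatorname{artanh}(\lambda m)+\mu Y\big),\qquad Z'=Y+\kappa\sigma Z,\qquad U'=\frac{(1-\lambda^2)m}{1-\lambda^2m^2}+\kappa\sigma U. \tag{1}$$

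*Moreover, with $u=m'-\lambda m$,*

$$S'=(1-\gamma)S+\gamma(\theta+H'),\qquad H'=\big(m'Y-\mu+\kappa\sigma Zu,\ U'u\big). \tag{2}$$

To check this, note that the backward kernel in Algorithm 1 has mean $(m+\lambda x)/(1+\lambda mx)=m+\sigma(x-\lambda m)$. Using $x^2=1$, the function $\rho'$ therefore has slope $\gamma(Z',U')$. Its affine extension equals $(1-\gamma)S+\gamma(\lambda mY,\lambda)$ at $x=\lambda m$. Evaluating it at $x=m'$ gives (2).

In particular $\theta'=\theta+\gamma H'$ for $t>n_{\min}$. Under Assumption 1, $1-\gamma_t\le\kappa\le1$.

## 3 Discussion

### 3.1 Comparison with Earlier Works

Cappé and Moulines (2009) establish the asymptotic efficiency of averaged online EM for independent observations. Le Corff and Fort (2013) prove convergence and rates for a block version in HMMs. These results keep the model fixed as $n\to\infty$, and do not say when the asymptotic regime begins.

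Yang, Balakrishnan and Wainwright (2017) analyze batch EM in the present model when the means are well separated. Zhang and Weinberger (2022) show that a lag-one correlation estimates $\lambda_\star$ at rate $(n\delta^4)^{-1/2}$, up to a logarithm, when $\delta$ is known. Abraham, Gassiat and Naulet (2023) give minimax rates for nearly degenerate two-state HMMs with multinomial observations. Their lower bounds apply to all estimators, whereas ours concerns sample sizes at which estimation is easy. Balanov, Huleihel and Bendory (2025) study the slowness of batch EM at low signal-to-noise ratio in multi-reference alignment.

Several ideas used here come from stochastic approximation. A bias proportional to the step-size, which averaging does not remove, is analyzed by Dieuleveut, Durmus and Bach (2020), and for Markovian noise by Lauand and Meyn (2024). Chen et al. (2023) describe how multiplicative noise attracts an algorithm to a degenerate invariant set. Noise-induced motion along a curve of equilibria goes back to Katzenberger (1991); see also Li, Wang and Arora (2022). Our averaging step uses Poisson equations as in Benveniste, Métivier and Priouret (1990). Closest in spirit are the sample-size lower bounds of Ben Arous, Gheissari and Jagannath (2021) for online gradient descent, where the obstacle is high dimension.

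To our knowledge, no previous work proves a polynomial gap between optimally tuned online EM and maximum likelihood.

### 3.2 Origin of the Slowdown

Put $a=\mu^2$, $e=\lambda_\star-\lambda$ and

$$\Lambda=\lambda-\frac{\lambda a}{2(1+\lambda^2)}.$$

Define the following functions of $\lambda$:

$$F=\frac{1+\lambda\lambda_\star}{1-\lambda\lambda_\star},\qquad G=\frac{1+\lambda^2}{1-\lambda^2},\qquad k=\frac{1+\lambda^3\lambda_\star}{(1+\lambda^2)(1-\lambda\lambda_\star)^2},\qquad b=\frac{\lambda}{1-\lambda^2}.$$

We write $k_\star$ and $b_\star$ for the values at $\lambda_\star$. The rest of this subsection is informal. Once $a$ is small, the average increments are

$$\log a'-\log a\simeq2\gamma\,[\delta^2F-(a+\gamma)G],\qquad \Lambda'-\Lambda\simeq\gamma a\,[\delta^2ke-\gamma b].$$

If $\gamma\gg\delta^2$, the first relation drives $a$ to zero, and the transition estimate stops moving. If $\gamma\ll\delta^2$ and $e$ is small, then $a\simeq\delta^2$ and the progress per observation is $\gamma\delta^2(\delta^2k_\star e-\gamma b_\star)$. Whatever $\gamma$ is, this is at most $\delta^6e^2/K_\star$, where

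$$K_\star=\frac{4b_\star}{k_\star^2}=\frac{4\lambda_\star(1-\lambda_\star^2)^3(1+\lambda_\star^2)^2}{(1+\lambda_\star^4)^2}.$$

Thus $1/e$ should grow by at most $\delta^6/K_\star$ per observation.

## 4 Results on Sample Complexity

We begin with the benchmark, which follows from a standard testing argument.

**Proposition 2.** *Fix $\bar\mu>0$ and $0<\lambda_\star\le\bar\lambda<1$. Let $(\mu^{\rm ML},\lambda^{\rm ML})$ maximize the likelihood of $Y_{0:n}$ over $[0,\bar\mu]\times[-\bar\lambda,\bar\lambda]$. If $\delta^{-4}\le n\le\delta^{-D}$, then with probability tending to one*

$$|\lambda^{\rm ML}-\lambda_\star|\le\frac{6L}{\sqrt{n\delta^4}}.$$

The main result bounds the whole trajectory of online EM.

**Theorem 1.** *Under Assumption 1, the following properties hold.*

*(i) For a constant $C$ that does not depend on $\delta$ or on the step-sizes,*

$$\max_{t\le n}\lambda_t\le\lambda_0+C\delta^4\sum_{t=1}^n\gamma_t\mathbf 1\{\gamma_t\le C\delta^2\}+o_{\rm P}(1).$$

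*In particular, $\max_{t\le n}\lambda_t\le\lambda_0+o_{\rm P}(1)$ if $n\delta^6\to0$.*

*(ii) If $n\delta^6\to\infty$ and $n\le\delta^{-8}L^{-A}$, then for every $0<K<K_\star$,*

$${\rm P}\Big(\max_{t\le n}\lambda_t\le\lambda_\star-\frac{K}{n\delta^6}\Big)\longrightarrow1.$$

The same bounds hold for every convex combination of $\lambda_0,\dots,\lambda_n$, even with weights chosen after seeing the data. This covers Polyak-Ruppert averaging from any starting index, as well as early stopping.

The next result shows that the constant cannot be increased. Its schedule uses the true parameter, as Theorem 1 allows.

**Theorem 2.** *Under Assumption 1(i), let $n_{\min}=\lceil L^A\rceil$ and*

$$1/\gamma_t=\min\big\{t,\ \tfrac12k_\star\delta^4t+M\delta^{-2}\big\}, \tag{3}$$

*where $M$ is a sufficiently large constant depending on $\lambda_\star$. Then Assumption 1 holds for small $\delta$. If $n\delta^6\to\infty$ and $n\le\delta^{-8}L^{-A}$, then $n\delta^6(\lambda_\star-\lambda_n)\to K_\star$ in probability.*

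Throughout this range of $n$, the bound of Proposition 2 is at most $6L^{1-A/2}/(n\delta^6)$. The error of maximum likelihood is thus negligible compared to that of online EM. At the upper end of the range, the error in Theorem 2 is within a power of $L$ of $(n\delta^4)^{-1/2}$. The exponent $8$ is therefore sharp as well.

## 5 Application to the Usual Step-Sizes

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) If $\sum_t\gamma_t^2$ is bounded uniformly in $\delta$ and $n\delta^8\to0$, then $\max_{t\le n}\lambda_t\le\lambda_0+o_{\rm P}(1)$.*

*(ii) Fix $0<\alpha<1$, take $\gamma_t=t^{-\alpha}$ and $n_{\min}=\lceil L^{A/\alpha}\rceil$, and put*

$$n_\alpha=\delta^{-\max\{2/\alpha,\ 4/(1-\alpha)\}}.$$

*If $n/n_\alpha\to0$, then $\max_{t\le n}\lambda_t\le\lambda_0+o_{\rm P}(1)$. If $n/n_\alpha\to\infty$, then $\lambda_n\to\lambda_\star$ in probability.*

| $\alpha$ | $1/4$ | $1/3$ | $1/2$ | $0.6$ | $0.8$ |
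|---|---|---|---|---|---|
| $n_\alpha$ | $\delta^{-8}$ | $\delta^{-6}$ | $\delta^{-8}$ | $\delta^{-10}$ | $\delta^{-20}$ |

The choice $\alpha=1/3$ attains the order of the lower bound in Theorem 1(i), and it uses $\delta$ only through $n_{\min}$. Every exponent in the range $(0.5,0.8)$ recommended by Cappé (2011) requires more than $\delta^{-8}$ observations.

In Cappé's experiment, the second eigenvalue of the transition matrix starts at $0.2$ and its true value is $0.65$. The reported bias has the sign found in Theorem 1. That model is asymmetric and its separation is moderate, so our theorems do not apply to it directly.

## 6 Conclusions

In this two-parameter HMM, no step-sizes obeying Assumption 1 and no averaging bring online EM to the accuracy of maximum likelihood before the sample size is essentially squared. The mixing rate of the chain stays fixed throughout, so slow forgetting is not the cause. The obstacle is that the steps needed to move the transition estimate quickly are too large for the estimate of the mean.

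The lower bound does not cover updates made while the step-size exceeds $L^{-A}$, or initial values above $\lambda_\star$. Nor does it cover modified algorithms, such as those with separate step-sizes for the two statistics or with extrapolation using negative weights. The mechanism above suggests that these modifications are worth studying.

## Appendix A: Proofs

### A.1 Conventions

Put $\bar\lambda=(1+\lambda_\star)/2$, $\bar\gamma=L^{-A}$, $\eta=L^{-B}$ and $J=\lceil L^2\rceil$. The constants $c,C>0$ depend only on $\lambda_\star,\theta_0,D$. The notation $\tilde O(v)$ stands for a quantity bounded in modulus by $CL^pv$, where $p$ is a numerical exponent that does not depend on $A$ or $B$. Finitely many such exponents occur. We take $B\ge1$ larger than all of them and $A=8B$, so that

$$\tilde O(\eta)=o(1),\qquad \tilde O(\sqrt{\bar\gamma})=o(\eta^3).$$

All estimates are uniform in the time indices and hold for small $\delta$. A sum without limits runs over $j=s,\dots,t-1$, with $\gamma=\gamma_{j+1}$ and the other quantities taken at time $j$.

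Except in Section A.6, we draw each observation from its conditional law given the past, further conditioned on $[-L,L]$. This changes the law of $Y_{0:n}$ by $o(1)$ in total variation. We write ${\rm E}_t$ for expectation given $Y_{0:t}$ under the modified law.

**Lemma 1.** *Let $(\zeta_j)$ be martingale differences with $|\zeta_{j+1}|\le v_j\le1/\delta$, where $v_j$ is known at time $j$. With probability at least $1-\exp(-L^2/4)$, for all $s<t\le n$,*

$$\Big|\sum\zeta_{j+1}\Big|\le L\Big(\delta^8+\sum v_j^2\Big)^{1/2}.$$

*Proof.* For real $\vartheta$, the variable $\exp(\vartheta\sum\zeta_{j+1}-\vartheta^2\sum v_j^2/2)$ has mean at most one. Suppose the bound fails. Choose $\vartheta\in\pm2^{\mathbb Z}$, with the sign of the sum, such that $|\vartheta|(\delta^8+\sum v_j^2)^{1/2}\in[L/2,L]$. The variable then exceeds $\exp(3L^2/8)$. There are $O(n^2L)$ possible triples $(s,t,\vartheta)$, so Markov's inequality and a union bound conclude. ∎

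Lemma 1 will be used $O(J)$ times. The statements below hold on the intersection of the corresponding events, whose probability tends to one.

### A.2 The Initial Phase

Let $n_1$ be the first $t>n_{\min}$ such that $\mu_t\le\sqrt\eta$.

**Lemma 2.** *We have $|\lambda_t|\le\lambda_0+o(1)$ for $t\le n\wedge n_1$, and $\sum_{n_{\min}<t\le n\wedge n_1}\gamma_t\le C\eta^{-3/2}$. If $n_1\le n$, then $n_1>n_{\min}+2J$ and $\mu_t=(1+o(1))\sqrt\eta$ for $n_1-2J\le t\le n_1$.*

*Proof.* We argue up to the first time that $|\lambda_t|>\bar\lambda$. The conclusion shows that this time is not reached. Note that $|\mu_t|\le L$, because the first coordinate of $S_t$ is an average of numbers $\pm Y_j$.

*Forgetting.* Put $w=\operatorname{artanh}m$. The recursion (1) for $(w,Z,U)$ is triangular. Its diagonal derivatives are $\sigma,\kappa\sigma,\kappa\sigma$, all at most $\bar\lambda$ in modulus. The variables $w,Z,U,H$ are thus $\tilde O(1)$. So are the first derivatives of $w',Z',U',H'$ with respect to $w,Z,U,\theta,\kappa$.

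Let $H^{(i)}(\theta;y_{1:i})$ be the value of $H$ after $i$ steps from $(w,Z,U)=0$, with $\theta$ fixed and $\kappa=1$. Since $\bar\lambda^J$ is smaller than any power of $\delta$,

$$H_j=H^{(J)}(\theta_{j-J};Y_{j-J+1:j})+\tilde O(\sqrt{\bar\gamma}) \tag{4}$$

whenever $\gamma_{j-J}\le\sqrt{\bar\gamma}$ and the window does not contain the first parameter update.

With independent standard Gaussian inputs, the same contraction shows that ${\rm E}H^{(i)}(\theta;\cdot)$ converges geometrically to a function $h(\theta)=(h_1,h_2)$, which is $\tilde O(1)$-Lipschitz. Given the past, the next $J$ observations are within $O(J\delta)$ in total variation of independent truncated standard Gaussians. Also $|H^{(J)}|\le C(L+\max_i|y_i|)$, so the truncation has a negligible effect on its mean. The main term of (4) therefore has conditional mean $h(\theta_{j-J})+\tilde O(\delta)$ given $Y_{0:j-J}$.

*Signs of $h$.* With fixed $\theta$ and $\gamma_t=1/t$, equation (2) and Proposition 1 of Cappé (2011) give

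$$\theta+\frac1t\sum_{j=1}^tH_j=S_t=\frac1t\sum_{j=1}^t{\rm E}_\theta[(X_jY_j,X_{j-1}X_j)\mid Y_{0:t}].$$

Take expectations with independent standard Gaussian inputs, and suppose $\mu>0$. We have ${\rm E}_\theta[X_j\mid Y_{0:t}]=\tanh(\mu Y_j+f)$, where $f$ depends on the other observations and $|f|\le2\operatorname{artanh}\bar\lambda$. Gaussian integration by parts gives

$${\rm E}[Y_j\tanh(\mu Y_j+f)]=\mu\big(1-{\rm E}\tanh^2(\mu Y_j+f)\big).$$

With probability at least $1/7$, we have $|Y_j|\ge1$ and $fY_j\ge0$. This and the boundedness of $f$ give

$$h_1(\theta)\le-\tfrac17\mu\tanh^2\mu,\qquad \mu+h_1(\theta)>0.$$

Next, ${\rm E}_\theta[X_{j-1}X_j\mid Y_{0:t}]=(\lambda+\tilde f)/(1+\lambda\tilde f)$, where $\tilde f={\rm E}_\theta[X_{j-1}\mid Y_{0:j-1}]\,{\rm E}_\theta[X_j\mid Y_{j:t}]$. The law of $\tilde f$ is symmetric, and averaging over its sign gives $\lambda(1-\tilde f^2)/(1-\lambda^2\tilde f^2)$. Hence $\lambda+h_2(\theta)$ lies between $0$ and $\lambda$.

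*The first update.* We have $\theta_{n_{\min}+1}=\theta_0+\sum_{j=1}^{n_{\min}+1}\omega_jH_j$, with $\omega_j=\gamma_j\prod_{i=j+1}^{n_{\min}+1}(1-\gamma_i)$. These weights sum to one, are nondecreasing and are at most $\bar\gamma$. They satisfy $\sum_{i\le j}\omega_i=\omega_j/\gamma_j$. The indices excluded from (4) thus carry weight at most $\sqrt{\bar\gamma}+J\bar\gamma$. Split the other indices into residue classes modulo $J$ and apply Lemma 1 in each class. This gives

$$\theta_{n_{\min}+1}=\theta_0+h(\theta_0)+o(1).$$

In particular $c\le\mu_{n_{\min}+1}\le C$ and $|\lambda_{n_{\min}+1}|\le\lambda_0+o(1)$.

*Later updates.* Discard the first $J$ terms, at cost $\tilde O(\bar\gamma)$. Replace each weight $\gamma_j$ by $\gamma_{j-J+1}$, which is known at time $j-J$, at relative cost $O(J\bar\gamma)$. The same argument gives, for $n_{\min}<s<t$,

$$\theta_t-\theta_s=\sum\gamma h(\theta)+o(\eta^3)\Big(1+\sum\gamma\Big). \tag{5}$$

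Before $n_1$ we have $h_1\le-\eta^{3/2}/8$. Hence $\sum\gamma\le C\eta^{-3/2}$, and the error in (5) is $o(1)$. Since $\lambda h_2\le0$, applying (5) on each interval where $\lambda$ keeps its sign gives $|\lambda_t|\le\lambda_0+o(1)$. The last assertion holds because each step moves $\mu$ by $\tilde O(\bar\gamma)$. ∎

### A.3 The Averaged Equations

Suppose $n_1\le n$. Let $\tau$ be the minimum of $n$ and the first $t\ge n_1$ such that $|\lambda_t|>\bar\lambda$ or $a_t>2\eta$. Put $\varepsilon_t=\gamma_{t+1}+a_t+\delta^2$.

**Lemma 3.** *For $n_1\le t<\tau$, we have $a'=a(1+\tilde O(\gamma))$ and $\lambda'-\lambda=\tilde O(\gamma a)$. For $n_1\le s<t\le\tau$,*

$$\log\frac{a_t}{a_s}=\sum2\gamma[\delta^2F-(a+\gamma)G]+\tilde O\Big(\sum\gamma\varepsilon^2+\big(\sum\gamma^2\big)^{1/2}+\delta^4\Big), \tag{6}$$

$$\Lambda_t-\Lambda_s=\sum\gamma a[\delta^2ke-\gamma b]+\tilde O\Big(\sum\gamma a\varepsilon^2+\big(\sum\gamma^2a^2\big)^{1/2}+\delta^4\Big). \tag{7}$$

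*Proof.* *Relative bounds.* The estimate $\mu$ can become extremely small, so errors must be measured relative to it. By (1),

$$|w'|\le\bar\lambda|w|+L\mu,\qquad |U'|\le|w|+\bar\lambda|U|.$$

Let $\chi=2/(1-\bar\lambda)$. By Lemma 2, the bounds $|w|\le\chi L\mu$ and $|U|\le\chi^2L\mu$ hold at time $n_1-J$. Whenever they hold, (1) and (2) give

$$|w'|\le(\chi-1)L\mu,\quad |U'|\le(\chi^2-\chi)L\mu,\quad \mu'=\mu(1+\tilde O(\gamma)),\quad \lambda'-\lambda=\tilde O(\gamma a).$$

They therefore persist until $\tau$, and $\mu$ stays positive. Also $\varepsilon'=(1+o(1))\varepsilon$ and $\kappa\sigma=\lambda+\tilde O(\varepsilon)$. Since $m'=\lambda m+\mu Y+\tilde O(\mu^3)$,

$$m'/\mu'-Z'=\lambda(m/\mu-Z)+\tilde O(\varepsilon).$$

Iterating from time $n_1-J$ shows that $m/\mu=Z+\tilde O(\varepsilon)$ from time $n_1$ on.

Let $\delta Z_t^\star$ be the filter mean computed with the true parameter, and let $W_t=U_{t+1}/((1-\lambda_t^2)\mu_t)$. Both $Z_t^\star$ and $W_t$ are $\tilde O(1)$ and are known at time $t$. Up to errors $\tilde O(\varepsilon)$,

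$$Z'=Y+\lambda Z,\qquad Z^{\star\prime}=Y+\lambda_\star Z^\star,\qquad W'=Y+\lambda(Z+W). \tag{8}$$

*One-step means.* The conditional moments of $Y$ are

$${\rm E}_tY=\delta^2\lambda_\star Z^\star+O(\delta^4),\qquad {\rm E}_tY^2=1+\delta^2+O(\delta^4),$$

$${\rm E}_tY^3=\tilde O(\delta^2),\qquad {\rm E}_tY^4=3+O(\delta^2).$$

With $z=\lambda m/\mu=\lambda Z+\tilde O(\varepsilon)$,

$$u=\frac{(1-\lambda^2m^2)\tanh\mu Y}{1+\lambda m\tanh\mu Y}=\mu\Big[Y-a\big(\tfrac13Y^3+zY^2+z^2Y\big)+\tilde O(a^2)\Big].$$

Put $\psi=\delta^2\lambda_\star Z^\star-a\lambda Z$. Since $m'=\mu z+u$,

$${\rm E}_tu=\mu[\psi+\tilde O(\varepsilon^2)],\qquad {\rm E}_t[m'Y]=\mu[1+\delta^2-a+\lambda Z\psi+\tilde O(\varepsilon^2)].$$

Write $\mu'=\mu(1+\gamma\Xi)$, so that $\Xi=Y^2-1+2\lambda ZY+\tilde O(\varepsilon)$. With $\hat F=1+2\lambda\lambda_\star ZZ^\star$ and $\hat G=1+2\lambda^2Z^2$, we obtain

$${\rm E}_t\Xi=\delta^2\hat F-a\hat G+\tilde O(\varepsilon^2),\qquad {\rm E}_t\Xi^2=2\hat G+\tilde O(\varepsilon).$$

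Consequently,

$$\begin{aligned}
{\rm E}_t[\log a'-\log a]&=2\gamma[\delta^2\hat F-(a+\gamma)\hat G]+\tilde O(\gamma\varepsilon^2),\\
{\rm E}_t[a'-a]&=2\gamma a[\delta^2\hat F-(a-\gamma)\hat G]+\tilde O(\gamma a\varepsilon^2),\\
{\rm E}_t[\lambda'-\lambda]&=\gamma a(1-\lambda^2)[\delta^2\lambda_\star WZ^\star-a\lambda WZ]+\tilde O(\gamma a\varepsilon^2).
\end{aligned} \tag{9}$$

A Taylor expansion also gives

$${\rm E}_t[\Lambda'-\Lambda]={\rm E}_t[\lambda'-\lambda]-\frac{\lambda}{2(1+\lambda^2)}{\rm E}_t[a'-a]+\tilde O(\gamma a\varepsilon^2). \tag{10}$$

*Averaging.* Let $P=(Z^2,ZZ^\star,WZ,WZ^\star)$. By (8),

$${\rm E}_tP'=(1,1,1,1)+\mathsf M_\lambda P+\tilde O(\varepsilon),$$

where $\mathsf M_\lambda P=\big(\lambda^2P_1,\ \lambda\lambda_\star P_2,\ \lambda^2(P_1+P_3),\ \lambda\lambda_\star(P_2+P_4)\big)$. The fixed point of this affine map is

$$\bar P=\Big(\frac1{1-\lambda^2},\ \frac1{1-\lambda\lambda_\star},\ \frac1{(1-\lambda^2)^2},\ \frac1{(1-\lambda\lambda_\star)^2}\Big).$$

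The vector $Q=(I-\mathsf M_\lambda)^{-1}P$ is $\tilde O(1)$ and satisfies

$$P-\bar P=(Q-Q')+(Q'-{\rm E}_tQ')+\tilde O(\varepsilon).$$

Set $v=\gamma$ when treating $\log a$, and $v=\gamma a$ when treating $\Lambda$. The coefficients of $P$ in (9) and (10) are $\tilde O(v\varepsilon)$. They change by $\tilde O(v\varepsilon^2)$ in one step, because $0\le\gamma_t-\gamma_{t+1}\le\gamma_t^2$. We use summation by parts for $Q-Q'$ and Lemma 1 for $Q'-{\rm E}_tQ'$. Replacing $P$ by $\bar P$ in the sums then costs

$$\tilde O\Big(\sum v\varepsilon^2+\big(\sum v^2\big)^{1/2}+\delta^4\Big).$$

The boundary terms are included in the square root. By Lemma 1, the same bound covers the martingale parts of $\log a$ and $\Lambda$.

The replacement turns $\hat F,\hat G$ into $F,G$, which proves (6). In (10), the terms in $\gamma a^2$ cancel, since $\lambda G/(1+\lambda^2)=b$. The coefficient of $\gamma^2a$ is $-b$, and that of $\gamma a\delta^2$ is

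$$\frac{(1-\lambda^2)\lambda_\star}{(1-\lambda\lambda_\star)^2}-\frac{\lambda F}{1+\lambda^2}=\frac{(\lambda_\star-\lambda)(1+\lambda^3\lambda_\star)}{(1+\lambda^2)(1-\lambda\lambda_\star)^2}=ke.$$

This proves (7). ∎

### A.4 Consequences of the Averaged Equations

From here on, the argument is deterministic. With extrema taken over $[-\bar\lambda,\bar\lambda]$, put

$$C_0=4\max F,\qquad c_0=\frac{\min F}{4\max G},\qquad \Sigma=\sum_{j=1}^n\gamma_j^2\mathbf 1\{\gamma_j>c_0\delta^2\}.$$

Let $n_2$ be the first $t\ge n_1$ such that $a_t+\gamma_{t+1}\le C_0\delta^2$.

**Lemma 4.** *If $n_1\le n$, then $\tau=n$. In all cases, the following properties hold.*

*(i) $|\lambda_t|\le\lambda_0+o(1)$ for $t\le n\wedge n_2$.*

*(ii) If $n_{\min}<s<t\le n$, $\gamma_s\le\delta^2$ and $\sum\gamma\ge\delta^{-3}$, then $n_2\le t$.*

*(iii) For $n_2\le s<t\le n$, we have $a_s=\tilde O(\delta^2)$ and*

$$\lambda_t-\lambda_s=\sum\gamma a\,[\delta^2ke-\gamma b+o(\gamma)+\tilde O(\delta^4)]+\tilde O(\delta^2), \tag{11}$$

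$$\sum\gamma aG=\sum\gamma\,[\delta^2F-\gamma G+o(\delta^2)]+O(\Sigma)+\tilde O(1). \tag{12}$$

*(iv) Suppose in addition that $\lambda_s,\dots,\lambda_{t-1}$ lie in a fixed closed interval $\mathcal I\subset[-\bar\lambda,\bar\lambda]$. For any constant $r>\max_{\mathcal I}F/\min_{\mathcal I}G$,*

$$\sum\gamma(a-r\delta^2)\le\tilde O(1). \tag{13}$$

*Proof.* We work up to $\tau$, where $\tilde O(\varepsilon^2)=o(\varepsilon)$. Let $R=\tilde O(1)$, with $R\ge1$, bound the factor implicit in (6). Since $R\sqrt x\le x/L+LR^2$,

$$\log\frac{a_t}{a_s}=\sum2\gamma[\delta^2F-(a+\gamma)G+o(\varepsilon)]+\tilde O(1). \tag{14}$$

*An upper barrier for $a$.* Suppose that $a_s\le\bar a$ and $\bar a\ge\max(C_0\delta^2,R^2\gamma_{s+1})$. A later excursion above $\bar a$ starts at $(1+o(1))\bar a$. During it, $\gamma a\ge R^2\gamma^2$. By (6) and $G\ge1$, the increase of $\log a$ is at most

$$-R^2\sum\gamma^2+R\Big(\sum\gamma^2\Big)^{1/2}+o(1)\le\tfrac14+o(1).$$

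Hence $a$ stays below $2\bar a$. Taking $\bar a=\eta$ at time $n_1$ shows that $a$ never exceeds $2\eta$. Taking $\bar a=R^2C_0\delta^2$ at time $n_2$ shows that $a=\tilde O(\delta^2)$ from then on.

*Before $n_2$.* Let $T_t=\sum_{j=n_1}^{t-1}\gamma(a+\gamma)$. For $t\le n_2\wedge\tau$, (14) gives

$$a_t\le2\eta\min\{1,\exp(\tilde O(1)-T_t)\}. \tag{15}$$

The increments of $T$ are at most one, so $\sum\gamma a(a+\gamma)=\sum a_j(T_{j+1}-T_j)=\tilde O(\eta)$. Here $\delta^2\le a+\gamma$, and (7) yields $\lambda_t-\lambda_{n_1}=\tilde O(\eta)=o(1)$.

*After $n_2$.* Now $\varepsilon$ and $\Lambda-\lambda$ are $\tilde O(\delta^2)$. The square-root error in (7) is at most $L^{-1}\sum\gamma^2a+\tilde O(\delta^2)$, which gives (11) up to $\tau$. Let $\lambda_+=(\lambda_\star+\bar\lambda)/2$. The bracket in (11) is negative for $\lambda\ge\lambda_+$ and positive for $\lambda\le-\lambda_+$. Applying (11) to excursions beyond these levels gives $|\lambda_t|\le\lambda_++o(1)$. Thus $\tau=n$, and (i) and (11) follow.

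*Proof of (ii).* Lemma 2 gives $n_1\le t$. If $n_2>t$, then $a_t>\delta^2$ and $T_t\ge C_0\delta^2(\delta^{-3}-C\eta^{-3/2})$. This contradicts (15).

*Proof of (12).* Consider an excursion of $a$ below $c_0\delta^2$. The summands of (14) are nonnegative when $\gamma\le c_0\delta^2$, and at least $-C\gamma^2$ otherwise. Therefore $|\log a_t|\le C\Sigma+\tilde O(1)$ for all $n_1\le t\le n$. Substituting this in (14) gives (12).

*Proof of (iv).* Removing final negative terms only increases the sum, so we may assume $a_{t-1}\ge r\delta^2$. Then $\log(a_s/a_t)\le CL$, and (14) gives $\sum\gamma aG\le\delta^2\sum\gamma(F+o(1))+\tilde O(1)$. This implies (13). ∎

**Lemma 5.** *For every $\beta\in(0,1)$ there is a constant $\Gamma\ge1$ with the following property. If $n_{\min}<s<t\le n$,*

$$\gamma_s\le\delta^2/\Gamma\qquad\text{and}\qquad\delta^4\sum\gamma\ge\Gamma(1+\delta^2\Sigma),$$

*then $n_2\le t$ and $|e_j|\le\beta$ for $t\le j\le n$.*

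*Proof.* By Lemma 4(ii), we may increase $s$ so that $s\ge n_2$, losing only $o(1)$ in $\delta^4\sum\gamma$. For large $\Gamma$, (12) gives $\delta^2\sum\gamma a\ge c\Gamma$. Moreover, when $|e|\ge\beta/2$, the bracket in (11) has the sign of $e$ and modulus at least $c\beta\delta^2$. Single steps of $\lambda$ are $o(1)$ and $|\lambda|<1$. If $c^2\beta\Gamma>3$, it follows that $|e|$ drops below $\beta/2$ by time $t$. By (11), later excursions exceed this level by $o(1)$ at most. ∎

### A.5 Proofs of the Theorems

*Proof of Theorem 1.* Up to $n_2$, part (i) follows from Lemma 4(i). After $n_2$, all step-sizes are at most $C_0\delta^2$. Equations (11) and (13), with $s=n_2$, give

$$|\lambda_t-\lambda_{n_2}|\le C\delta^2\sum\gamma a+o(1)\le C\delta^4\sum\gamma+o(1).$$

This proves (i).

For (ii), put $d=K/(n\delta^6)$. Then $d\to0$ and $d\ge KL^A\delta^2$, so that $\tilde O(\delta^2)=o(d)$. Fix a small $\beta>0$. Choose $0<d_0<\lambda_\star-\lambda_0$ such that, on $\mathcal I=[\lambda_\star-d_0,\lambda_\star]$,

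$$k\le(1+\beta)k_\star,\qquad b\ge(1-\beta)b_\star,\qquad \max_{\mathcal I}F/\min_{\mathcal I}G<1+\beta.$$

This is possible because $F=G$ at $\lambda_\star$. Put $d_i=d_0(1-\beta)^i$.

Suppose that $e_t\le d$ for some $t\le n$. For each $i$ with $d_{i+1}\ge d$, let $t_i$ be the first time that $e\le d_{i+1}$. Let $s_i-1$ be the last earlier time that $e>d_i$. The intervals $[s_i,t_i)$ are disjoint and, by Lemma 4(i), lie after $n_2$. On the $i$-th interval, $d_{i+1}<e\le d_i$. Since single steps of $\lambda$ are $\tilde O(\delta^4)$, (11) gives

$$(\beta-o(1))d_i\le\sum\gamma a\,\pi,\qquad \pi_j=\big[(1+2\beta)k_\star\delta^2d_i-(1-2\beta)b_\star\gamma_{j+1}\big]_+.$$

The weights $\pi_j$ are nonnegative, nondecreasing and at most $C\delta^2d_i$. Apply (13), with $r=1+\beta$, to every final segment of $[s_i,t_i)$. Summation by parts then gives

$$\sum\gamma a\,\pi\le(1+\beta)\delta^2\sum\gamma\pi+\tilde O(\delta^2d_i).$$

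Maximizing a quadratic in $\gamma$ shows that $\gamma\pi\le(1+C\beta)\delta^4d_i^2/K_\star$. As $1/d_{i+1}-1/d_i=\beta/((1-\beta)d_i)$, we obtain

$$\delta^6(t_i-s_i)\ge(1-C\beta)K_\star\Big(\frac1{d_{i+1}}-\frac1{d_i}\Big).$$

Summing over $i$,

$$n\delta^6\ge(1-C\beta)K_\star\Big(\frac{(1-\beta)\,n\delta^6}{K}-\frac1{d_0}\Big).$$

For $\beta$ small enough, this contradicts $K<K_\star$ and $n\delta^6\to\infty$. ∎

*Proof of Theorem 2.* For small $\delta$, both terms of the minimum in (3) have increments in $[0,1]$, and $\gamma_t=1/t$ for $t\le n_{\min}$. Hence Assumption 1 holds. Take $M\ge1/c_0$, so that $\Sigma\le\sum_jj^{-2}<2$.

Put $\xi_t=\delta^6t+2M/k_\star$. For $\delta^{-3}\le s<t$,

$$\gamma_t=\frac{2\delta^2}{k_\star\xi_t},\qquad \delta^4\sum\gamma=\frac2{k_\star}\log\frac{\xi_t}{\xi_s}+o(1).$$

Fix a small $\beta>0$. By Lemma 5, there is a constant $\bar\xi$ such that $t\ge n_2$, $|e_t|\le\beta$ and $\gamma_t\le\beta\delta^2$ whenever $\xi_t\ge\bar\xi$ and $t\le n$. Consider a block $[s,t)$ in this range with $\xi_t/\xi_s=1+\beta+o(1)$. The constants in $O(\cdot)$ below do not depend on $\beta$. By (12),

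$$\delta^2\sum\gamma a=(1+O(\beta))\frac{2\beta}{k_\star}.$$

The bound on $n$ implies $\tilde O(\delta^2)=o(1/\xi_s)$. A first use of (11) shows that $e$ varies by $O(\beta(|e_s|+1/\xi_s))$ on the block. A second use gives

$$e_t=(1-2\beta)e_s+\frac{\beta K_\star}{\xi_s}+O\big(\beta^2(|e_s|+1/\xi_s)\big).$$

For $y_t=\xi_te_t-K_\star$, this becomes

$$y_t=(1-\beta)y_s+O\big(\beta^2(1+|y_s|)\big).$$

Choose consecutive blocks that end at $n$ and begin where $\xi\in[\bar\xi,2\bar\xi]$. The initial value of $y$ is bounded, and the number of blocks tends to infinity. Thus $|y_n|\le C\beta+o(1)$. Since $\beta$ is arbitrary and $\xi_n\sim n\delta^6$, the result follows. ∎

*Proof of Corollary 1.* In case (i), the Cauchy-Schwarz inequality gives $\delta^4\sum_{t\le n}\gamma_t=O(\delta^4\sqrt n)\to0$, and Theorem 1(i) applies.

In case (ii), suppose first that $n/n_\alpha\to0$. Then $\gamma_n/\delta^2\to\infty$ or $\delta^4n^{1-\alpha}\to0$, and Theorem 1(i) applies again. If $n/n_\alpha\to\infty$, take $s=\lceil n/2\rceil$ and $t=n$. Then $\gamma_s=o(\delta^2)$, and $\delta^4\sum\gamma$ has order $\delta^4n^{1-\alpha}\to\infty$. Furthermore,

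$$\delta^2\Sigma=O\big(\delta^2(L+n^{1-2\alpha})\big)=o(\delta^4n^{1-\alpha}).$$

Lemma 5 therefore applies for every $\beta$. ∎

### A.6 Proof of Proposition 2

We use the original law of the observations and the maximum norm. The statistic

$$\mathcal T=\frac1n\sum_{t=1}^n(Y_t^2-1,\ Y_{t-1}Y_t)$$

has mean $\varphi(\theta)=(\mu^2,\mu^2\lambda)$ under ${\rm P}_\theta$. The variables $X_{t-1}X_t$ and $X_tV_t$ are all mutually independent, so the summands are 1-dependent. They are also uniformly sub-exponential. Bernstein's inequality, applied to the even and odd terms separately, gives

$${\rm P}_\theta\big(|\mathcal T-\varphi(\theta)|>L/\sqrt n\big)\le C\exp(-cL^2),$$

with constants that depend on the parameter rectangle.

Let $\ell$ be the log-likelihood, and suppose $|\varphi(\theta)-\varphi(\theta_\star)|>2L/\sqrt n$. With $\mathcal E=\{|\mathcal T-\varphi(\theta_\star)|\le L/\sqrt n\}$, a change of measure gives

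$${\rm P}_{\theta_\star}\big(\ell(\theta)\ge\ell(\theta_\star)-1\big)\le{\rm P}_{\theta_\star}(\mathcal E^c)+3\,{\rm P}_\theta(\mathcal E)\le C\exp(-cL^2).$$

Take a union bound over a grid of mesh $n^{-2}$. With probability tending to one, $\max_{t\le n}|Y_t|\le L$, and Fisher's identity then shows that $\ell$ is $CnL$-Lipschitz. The grid point nearest to the maximizer therefore satisfies $\ell(\theta)\ge\ell(\theta_\star)-1$. It follows that $|\varphi(\theta^{\rm ML})-\varphi(\theta_\star)|\le3L/\sqrt n$. Finally,

$$\delta^2|\lambda^{\rm ML}-\lambda_\star|\le2\,|\varphi(\theta^{\rm ML})-\varphi(\theta_\star)|,$$

which gives the claim. ∎

## References

Abraham, K., Gassiat, E., and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory*, 69. arXiv:2106.12936.

Balanov, A., Huleihel, W., and Bendory, T. (2025). Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435.

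Ben Arous, G., Gheissari, R., and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.*, 22.

Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Cappé, O. (2011). Online EM algorithm for hidden Markov models. *J. Comput. Graph. Statist.*, 20. arXiv:0908.2359.

Cappé, O. and Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *J. Roy. Statist. Soc. B*, 71.

Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.

Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48.

Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 19.

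Lauand, C. K. and Meyn, S. (2024). Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

Le Corff, S. and Fort, G. (2013). Online Expectation Maximization based algorithms for inference in hidden Markov models. *Electron. J. Stat.*, 7.

Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

Mongillo, G. and Denève, S. (2008). Online learning with hidden Markov models. *Neural Computation*, 20.

Yang, F., Balakrishnan, S., and Wainwright, M. J. (2017). Statistical and computational guarantees for the Baum-Welch algorithm. *J. Mach. Learn. Res.*, 18.

Zhang, Y. and Weinberger, N. (2022). Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455.
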